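# Sharp Bounds on the Decision Regions of Multi-class SVM under Angular Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular regularization was added to the multi-class support vector machine (MSVM) in order to widen its decision regions. We ask how wide it makes them, and answer exactly. For every number of classes $K\ge3$ and every value of the log-trace minus log-determinant regularizer, we find the smallest and largest possible solid angle of a decision region. The coefficient vectors attaining these bounds form a flat and a tall regular pyramid. We then determine the worst case of the trained classifier over all training sets. As $K$ grows, regions of size $\Theta(1/K)$ are guaranteed precisely when the regularization parameter is $\Omega(K\log^2K)$. We also show that descending the regularizer can shrink a region of a perfectly balanced classifier from $1/K$ to $K^{-2+o(1)}$, but never below $K^{-2}$. The same arguments give sharp inequalities, in every dimension, for solid angles of simplices and for Gaussian orthant probabilities.

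## 1 Introduction

A linear $K$-class classifier cuts the feature space into $K$ convex cones. A class with a thin cone has little room for unseen samples. Li *et al.* [2017] proposed to prevent this by penalizing unevenness in the singular values of the coefficient matrix. They showed that a small gradient step on their regularizer does not reduce the minimal angle between coefficient vectors, and they gave a generalization bound involving that angle. The motivating claim, that the regions become wider, was supported by a picture.

In this paper we ask: **how narrow, and how wide, can a decision region be at a given value of this regularizer?** Work on softmax layers describes when a region is empty [Demeter *et al.*, 2020; Grivas *et al.*, 2022]. The size of a nonempty region is a Gaussian orthant probability, for which no general closed form is known when $K\ge5$. For $K=3$ the question reduces to classical triangle geometry [Gallatly, 1913]. We know of no sharp answer for any $K\ge4$.

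We solve the problem for all $K$. Table 1 shows what the solution implies for the trained classifier.

**Table 1:** Extreme region sizes over all training sets as $K\to\infty$. Here $c>0$ is fixed, $x_-<1<x_+$ solve $x-1-\log x=c$, and $\bar\Phi$ is the standard normal tail.

| Regularization parameter $\beta$ | Narrowest region | Widest region |
|---|---|---|
| $2K/\log K$ | below $2^{-(K-1)}$ | $\bar\Phi(\sqrt2)+o(1)$ |
| $2K/c$ | $K^{-1/x_-+o(1)}$ | $K^{-1/x_++o(1)}$ |
| $4K\log^2K/c^2$ | $(e^{-c}+o(1))/K$ | $(e^{c}+o(1))/K$ |

We make four contributions.

- We find the exact range of a region's size at each value of the regularizer, with all equality cases (Theorem 1).
- We find the exact range for the trained classifier, for all positive regularization parameters (Theorem 2).
- We show that descending the regularizer is guaranteed not to shrink the narrowest region only when $K=3$, and we find the sharp exponent of the possible loss (Theorem 3).
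- We obtain sharp bounds on the solid angles of a simplex of given mean ratio, and on orthant probabilities at a given determinant (Corollaries 1 and 2).

Section 2 proves the main inequality, and Section 3 treats training. Section 4 works out examples and consequences. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 Methods

In this section we define the width of a region and determine its range. Throughout, $D\ge K\ge3$ and $n=K-1$.

### 2.1 Angle-regularized MSVM (AR-MSVM)

Let $\mathbf W\in\mathbb R^{D\times K}$ have columns $\mathbf w_1,\dots,\mathbf w_K$ and Gram matrix $\mathbf G=\mathbf W^\top\mathbf W$. The regularizer of [Li *et al.*, 2017] is
$$\widehat{\mathcal R}(\mathbf W)=\log\operatorname{tr}\mathbf G-\tfrac1K\log\det\mathbf G,$$
with value $+\infty$ if $\mathbf G$ is singular. Given samples $(\mathbf x_i,y_i)_{i=1}^m$, AR-MSVM minimizes
$$\widehat L(\mathbf W)+\frac\lambda2\|\mathbf W\|_F^2+\frac\beta2\widehat{\mathcal R}(\mathbf W),\qquad \widehat L(\mathbf W)=\frac1m\sum_{i=1}^m\max_{k\ne y_i}\big(1+(\mathbf w_k-\mathbf w_{y_i})^\top\mathbf x_i\big)_+ .\tag{1}$$

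For a positive definite operator $\mathbf M$ on a $d$-dimensional space, put
$$\Delta(\mathbf M)=d\log(\operatorname{tr}\mathbf M/d)-\log\det\mathbf M\ge0 .$$
This quantity is scale invariant, and $\Delta(\mathbf G)=K(\widehat{\mathcal R}(\mathbf W)-\log K)$.

The **width** of class $k$ is the fraction of the unit sphere assigned to it:
$$p_k(\mathbf W)=\Pr\big(\mathbf w_k^\top\mathbf x\ge\mathbf w_j^\top\mathbf x\text{ for all }j\big),\qquad\mathbf x\sim N(0,\mathbf I_D).$$
It depends only on $\mathbf G$ up to scale, and it is continuous wherever the columns are distinct.

Large pairwise angles alone do not guarantee any width. Let $\mathbf v_1,\dots,\mathbf v_K$ be the unit vertices of a regular simplex centered at $0$. Take $\mathbf w_1=-\mathbf v_1/n$ and $\mathbf w_j=\mathbf v_j$ for $j\ge2$. All pairwise cosines are $\pm1/n$, so for large $K$ the vectors are almost orthogonal. Yet $\mathbf w_1$ is the average of the others, and hence $p_1=0$.

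### 2.2 The Exact Range of the Width

**Regular pyramids.** Let $H=\mathbf 1^\perp\subset\mathbb R^K$, and let $\mathbf u=(K\mathbf e_1-\mathbf 1)/\sqrt{nK}$, a unit vector in $H$. For $t>0$, define on $H$ the operator
$$\mathbf A_t=\mathbf I+(t-1)\mathbf u\mathbf u^\top.\tag{2}$$
Let $\mathbf G_t$ act as $\mathbf A_t$ on $H$ and as multiplication by $(t+n-1)/n$ on $\mathbf 1$. Vectors with Gram matrix $\mathbf G_t$ are the vertices of a regular pyramid with apex $\mathbf w_1$. We call it flat if $t\le1$ and tall if $t\ge1$. We have
$$\Delta(\mathbf G_t)=\Delta(\mathbf A_t)=f(t):=n\log\frac{t+n-1}{n}-\log t.$$
The function $f$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly to $\infty$ on $[1,\infty)$. For $\delta\ge0$, let $t_-\le1\le t_+$ be the solutions of $f(t)=\delta$.

**Their widths.** For an $n\times n$ correlation matrix $\mathbf R$, let $\mathcal O(\mathbf R)$ be the probability that all coordinates of an $N(0,\mathbf R)$ vector are nonnegative. Let $\mathbf R_\rho$ be the correlation matrix with all off-diagonal entries equal to $\rho$. We use the classical fact that, on positive definite matrices, $\mathcal O$ is strictly increasing in each off-diagonal entry [Plackett, 1954; Slepian, 1962].

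Let $\mathbf E:\mathbb R^n\to H$ have columns $\mathbf e_1-\mathbf e_j$ for $j\ge2$. Then
$$\mathbf E^\top\mathbf E=\mathbf I+\mathbf 1\mathbf 1^\top,\qquad\mathbf E^\top\mathbf u=\sqrt{K/n}\,\mathbf 1,\qquad\mathbf E\mathbf E^\top=\mathbf I+n\mathbf u\mathbf u^\top\text{ on }H.\tag{3}$$
The score differences $(\mathbf w_1-\mathbf w_j)^\top\mathbf x$ have covariance $\mathbf E^\top\mathbf G\mathbf E$. For $\mathbf G=\mathbf G_t$ this is
$$\boldsymbol\Sigma_t=\mathbf I+\frac{Kt-1}{n}\mathbf 1\mathbf 1^\top.\tag{4}$$
The apex class therefore has width
$$\omega(t)=\mathcal O(\mathbf R_{\rho(t)}),\qquad\rho(t)=\frac{Kt-1}{Kt+K-2}.$$
The function $\omega$ is continuous and strictly increasing, with $\omega(1)=1/K$ and $\omega(1/K)=2^{-n}$.

**Theorem 1.** *If $\widehat{\mathcal R}(\mathbf W)\le\log K+\delta/K$, then every class $k$ satisfies*
$$\omega(t_-)\le p_k(\mathbf W)\le\omega(t_+).$$
*Every value in this interval is attained. For $k=1$, the lower bound is attained if and only if $\mathbf G$ is a positive multiple of $\mathbf G_{t_-}$, and the upper bound if and only if it is a positive multiple of $\mathbf G_{t_+}$.*

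The proof uses three lemmas. In the first two, $V$ is any $n$-dimensional Euclidean space, $\mathbf u\in V$ is any unit vector, and $\mathbf A_t$ is given by Eq. (2). We write $\gamma_{\mathbf M}$ for the centered Gaussian measure on $V$ with covariance $\mathbf M$.

The first lemma belongs to a known family of trace–determinant inequalities [Merikoski and Virtanen, 1997; Cîrtoaje, 2007].

**Lemma 1.** *Let $\mathbf M$ be positive definite on $V$, with $\det\mathbf M=t$ and $\operatorname{tr}\mathbf M\le t+n-1$.*

*(i) If $t\ge1$, then $\mathbf u^\top\mathbf M\mathbf u\le t$, with equality only for $\mathbf M=\mathbf A_t$.*

*(ii) If $t\le1$, then $\operatorname{tr}\mathbf M^{-1}\le1/t+n-1$.*

*Proof.* Let $\psi(x)=x-1-\log x$. This function vanishes at $1$ and is strictly monotone on either side of $1$, where it is positive. By hypothesis, the eigenvalues $\mu_i$ of $\mathbf M$ satisfy $\sum_i\psi(\mu_i)\le\psi(t)$.

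In case (i), this gives $\mu_i\le t$ for all $i$. If $\mathbf u^\top\mathbf M\mathbf u=t$, then $\mathbf u$ is an eigenvector with eigenvalue $t$. The other eigenvalues then have $\psi(\mu_i)=0$, so they equal $1$.

In case (ii), it gives $\mu_i\ge t$ for all $i$. Write $\psi(e^y)=y^2\varphi(y)$, where $\varphi(y)=\int_0^1(1-s)e^{sy}\,ds$ is positive and increasing. Then $\psi(1/x)=r(x)\psi(x)$, where $r(x)=\varphi(-\log x)/\varphi(\log x)$ is decreasing. Hence
$$\sum_i\psi(1/\mu_i)\le r(t)\sum_i\psi(\mu_i)\le\psi(1/t).$$
The logarithms on the two sides cancel, leaving the claim. □

Call a cone $Q\subset V$ **admissible** if it is generated by $\mathbf u+\mathbf q_1,\dots,\mathbf u+\mathbf q_n$, where the $\mathbf q_j$ are the vertices of a regular simplex in $\mathbf u^\perp$, centered at $0$, with
$$0<\|\mathbf q_j\|^2\le n^2-1.\tag{5}$$

**Lemma 2.** *Let $Q$ be admissible and $0<t\le1$. If $\mathbf B$ is positive definite with $\det\mathbf B=1/t$ and $\operatorname{tr}\mathbf B\le1/t+n-1$, then*
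$$\gamma_{\mathbf B^{-1}}(Q)\ge\gamma_{\mathbf A_t}(Q),$$
*with equality only for $\mathbf B^{-1}=\mathbf A_t$.*

*Proof.* Let $\mathbf X$ have law $\gamma_{\mathbf A_t}$ conditioned on $Q$. This law is invariant under the symmetries of the simplex $T=\operatorname{conv}\{\mathbf q_j\}$. These fix $\mathbf u$ and act irreducibly on $\mathbf u^\perp$, with no nonzero fixed vector there. Therefore
$$\mathbb E[\mathbf X\mathbf X^\top]=s_2\mathbf I+(s_1-s_2)\mathbf u\mathbf u^\top$$
for some $s_1,s_2>0$.

We claim that $s_1>s_2$. The barycentric coordinates $\alpha_i$ of a uniform point of $T$ satisfy $\mathbb E[\alpha_i\alpha_j]=(1+1_{i=j})/(n(n+1))$. Since $\sum_j\mathbf q_j=0$, that point has mean squared norm $\|\mathbf q_1\|^2/(n+1)$, which is at most $n-1$ by Eq. (5).

Write $\mathbf X=h\mathbf u+\mathbf y$ with $\mathbf y\perp\mathbf u$. Given $h>0$, the law of $\mathbf y$ is the uniform law on $hT$ reweighted by $e^{-\|\mathbf y\|^2/2}$. This weight is strictly decreasing in $\|\mathbf y\|^2$, so it strictly lowers the mean of $\|\mathbf y\|^2$. Thus $\mathbb E[\|\mathbf y\|^2\mid h]<(n-1)h^2$. Averaging over $h$ gives $(n-1)s_2<(n-1)s_1$, as claimed.

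The densities of $\gamma_{\mathbf B^{-1}}$ and $\gamma_{\mathbf A_t}$ have the same normalizing constant. Applying Jensen's inequality, as in the Gibbs variational principle, we get
$$
\begin{aligned}
\log\frac{\gamma_{\mathbf B^{-1}}(Q)}{\gamma_{\mathbf A_t}(Q)}
&=\log\mathbb E\exp\Big(\tfrac12\mathbf X^\top(\mathbf A_{1/t}-\mathbf B)\mathbf X\Big)\\
&\ge\frac{s_2}{2}\Big(\frac1t+n-1-\operatorname{tr}\mathbf B\Big)+\frac{s_1-s_2}{2}\Big(\frac1t-\mathbf u^\top\mathbf B\mathbf u\Big).
\end{aligned}
$$
The first term is nonnegative by hypothesis. By Lemma 1(i), the second is nonnegative and vanishes only for $\mathbf B=\mathbf A_{1/t}=\mathbf A_t^{-1}$. □

The third lemma uses Steiner symmetrization, in the spirit of its application to spherical simplices by Böröczky [1987].

**Lemma 3.** *Let $0\le\rho<1$. If a correlation matrix $\mathbf R$ has $\det\mathbf R\ge\det\mathbf R_\rho$, then $\mathcal O(\mathbf R)\le\mathcal O(\mathbf R_\rho)$, with equality only for $\mathbf R=\mathbf R_\rho$.*

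*Proof.* The feasible set is compact and $\mathcal O$ is continuous on it. Let $\mathbf R$ be any maximizer, written as the Gram matrix of a basis of unit vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^n$. Then $\mathcal O(\mathbf R)$ is the standard Gaussian measure of
$$P=\{\mathbf x:\mathbf v_j^\top\mathbf x\ge0\text{ for all }j\}.$$

Put $\mathbf a=(\mathbf v_1+\mathbf v_2)/2$, and let $\mathbf e$ be a unit vector orthogonal to $\mathbf a,\mathbf v_3,\dots,\mathbf v_n$. For a suitable sign of $\mathbf e$,
$$\mathbf v_1=\mathbf a+\mathbf z+c\mathbf e,\qquad\mathbf v_2=\mathbf a-\mathbf z-c\mathbf e,\qquad c>0,\quad\mathbf z\perp\mathbf e.$$
Since $\|\mathbf v_1\|=\|\mathbf v_2\|$, we also have $\mathbf z\perp\mathbf a$.

Replace $\mathbf v_1,\mathbf v_2$ by $\mathbf a\pm c\mathbf e$, and call the resulting cone $P'$. The determinant of the basis is unchanged, because $\mathbf z\in\mathbf e^\perp=\operatorname{span}(\mathbf a,\mathbf v_3,\dots,\mathbf v_n)$. The two new vectors have squared norm $1-\|\mathbf z\|^2$. After normalizing them, the Gram determinant is $\det\mathbf R/(1-\|\mathbf z\|^2)^2$, so the new correlation matrix is feasible.

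For $\mathbf x\perp\mathbf e$, the line $\{\mathbf x+s\mathbf e\}$ misses both cones unless $\mathbf a^\top\mathbf x\ge0$ and $\mathbf v_j^\top\mathbf x\ge0$ for $j\ge3$. These conditions define a set with nonempty interior in $\mathbf e^\perp$. Over that set, the line meets $P$ and $P'$ in
$$\{s:|cs+\mathbf z^\top\mathbf x|\le\mathbf a^\top\mathbf x\}\quad\text{and}\quad\{s:|cs|\le\mathbf a^\top\mathbf x\},$$
respectively. Among intervals of a given positive length, the centered one has strictly the largest Gaussian measure. Maximality therefore forces $\mathbf z=0$.

It follows that $\mathbf v_1-\mathbf v_2\perp\mathbf v_j$, that is, $R_{1j}=R_{2j}$, for all $j\ge3$. The same argument applies to every pair of indices, so $\mathbf R=\mathbf R_\sigma$ for some $\sigma$. Now $\det\mathbf R_\sigma=(1-\sigma)^{n-1}(1+(n-1)\sigma)$ is strictly decreasing on $[0,1)$, so feasibility gives $\sigma\le\rho$. Strict monotonicity of $\mathcal O$ then gives $\sigma=\rho$. □

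**Proof of Theorem 1.** By relabeling, take $k=1$. Let $\mathbf A$ be the compression of $\mathbf G$ to $H$, and let $g=\mathbf 1^\top\mathbf G\mathbf 1/K$. Then $\operatorname{tr}\mathbf G=\operatorname{tr}\mathbf A+g$. The Schur complement formula and the AM–GM inequality give
$$\det\mathbf G\le g\det\mathbf A,\qquad(\operatorname{tr}\mathbf G/K)^K\ge g\,(\operatorname{tr}\mathbf A/n)^n.$$
Hence
$$\Delta(\mathbf A)\le\Delta(\mathbf G)\le\delta,\tag{6}$$
and the first inequality is an equality exactly when $\mathbf G\mathbf 1=(\operatorname{tr}\mathbf A/n)\mathbf 1$.

The projection of the score vector $\mathbf W^\top\mathbf x$ onto $H$ has law $\gamma_{\mathbf A}$. Thus
$$p_1=\gamma_{\mathbf A}(C),\qquad C=\{\mathbf z\in H:z_1\ge z_j\text{ for all }j\}.$$
For $t$ equal to $t_-$ or $t_+$, rescale $\mathbf G$ so that $\det\mathbf A=t$. Eq. (6) then gives $\operatorname{tr}\mathbf A\le t+n-1$.

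*Lower bound.* Take $t=t_-$. Every $\mathbf z\in H$ equals $\sum_{j\ge2}(z_1-z_j)(\mathbf 1/K-\mathbf e_j)$, so $C$ is generated by the vectors $\mathbf 1/K-\mathbf e_j$, $j\ge2$. Their projections onto $\mathbf u^\perp$ form a centered regular simplex. Each generator has norm $\sqrt{n/K}$ and inner product $1/\sqrt{nK}$ with $\mathbf u$, so its cosine with $\mathbf u$ is $1/n$. Thus $C$ is admissible, with equality in Eq. (5).

By Lemma 1(ii), Lemma 2 applies to $\mathbf B=\mathbf A^{-1}$. It gives $p_1\ge\omega(t)$, with equality only for $\mathbf A=\mathbf A_t$.

*Upper bound.* Take $t=t_+$ and $\boldsymbol\Sigma=\mathbf E^\top\mathbf A\mathbf E$. By Eqs. (3) and (4) and Lemma 1(i),
$$\det\boldsymbol\Sigma=Kt=\det\boldsymbol\Sigma_t,\qquad\operatorname{tr}\boldsymbol\Sigma=\operatorname{tr}\mathbf A+n\,\mathbf u^\top\mathbf A\mathbf u\le Kt+n-1=\operatorname{tr}\boldsymbol\Sigma_t.$$
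The correlation matrix $\mathbf R$ of $\boldsymbol\Sigma$ therefore satisfies
$$\det\mathbf R=\frac{\det\boldsymbol\Sigma}{\prod_j\Sigma_{jj}}\ge\frac{\det\boldsymbol\Sigma}{(\operatorname{tr}\boldsymbol\Sigma/n)^n}\ge\det\mathbf R_{\rho(t)}.$$
Since $\rho(t)\ge1/2$, Lemma 3 gives $p_1=\mathcal O(\mathbf R)\le\omega(t)$. Equality forces equality throughout the last display. Then $\mathbf u^\top\mathbf A\mathbf u=t$, and so $\mathbf A=\mathbf A_t$.

In either equality case, $\Delta(\mathbf A)=\delta$. Eq. (6) is then an equality, so $\mathbf G=\mathbf G_t$. Conversely, the matrices $\mathbf G_t$ with $t_-\le t\le t_+$ satisfy the hypothesis and attain every value in the interval. □

## 3 Analysis

We now study the widths produced by optimization. The first result concerns the solution of AR-MSVM.

**Theorem 2.** *Fix $\lambda,\beta>0$, and let $t_\pm$ correspond to $\delta=2K/\beta$. Consider all values $p_k(\widehat{\mathbf W})$, where $\widehat{\mathbf W}$ is a global minimizer of Eq. (1) for some finite training set. The closure of this set of values is exactly*
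$$[\omega(t_-),\ \omega(t_+)].$$
*This remains true if the training sets are required to be linearly separable and to have equally many samples in each class.*

Thus $\beta$ gives a guarantee that needs no assumption on the data. Feature norms are unrestricted here, which is why $\lambda$ plays no role. Equivalently, one may confine the features to the unit ball and let $\lambda$ vary.

The second result concerns descent on the regularizer alone, the setting of Theorem 1 in [Li *et al.*, 2017]. No pairwise angle $\arccos(|G_{ij}|/\sqrt{G_{ii}G_{jj}})$ decreases along this descent, as Eq. (8) below shows. The widths behave differently.

**Theorem 3.** *Let $\mathbf W(\tau)$ solve $\dot{\mathbf W}=-\nabla\widehat{\mathcal R}(\mathbf W)$, starting from a matrix of rank $K$.*

*(i) For all $k$ and $\tau\ge0$, we have $p_k(\mathbf W(\tau))\ge p_k(\mathbf W(0))/K$.*

*(ii) For every $\varepsilon>0$ and infinitely many $K$, there is a starting matrix with all widths equal to $1/K$ such that $p_1(\mathbf W(\tau))\le K^{-2+\varepsilon}$ at some time $\tau$.*

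*(iii) The smallest width is nondecreasing along every trajectory if and only if $K=3$.*

### 3.1 Proof of Theorem 2

Up to an additive constant, the objective is
$$J(\mathbf W)=\widehat L(\mathbf W)+\tfrac\lambda2\|\mathbf W\|_F^2+\Delta(\mathbf G)/\delta,$$
a sum of three nonnegative terms. If $\mathbf U$ has orthonormal columns, then $J(s\mathbf U)\to1$ as $s\downarrow0$. Every minimizer therefore has $J\le1$, and hence $\Delta(\mathbf G)\le\delta$. Theorem 1 places its widths in the stated interval.

For the converse, fix $t\in(t_-,t_+)$. Since $f(t)<\delta$, we can choose $\mathbf W^*$ whose Gram matrix is a small multiple of $\mathbf G_t$, so that
$$\tfrac\lambda2\|\mathbf W^*\|_F^2+f(t)/\delta=1-c\qquad\text{with }c>0.$$
We construct data that force the minimizer to imitate $\mathbf W^*$.

For $i<j$, consider the points at which classes $i$ and $j$ tie under $\mathbf W^*$ and strictly beat all other classes. Since $\mathbf W^*$ has rank $K$, these points form a nonempty relatively open subset of the hyperplane $(\mathbf w_i^*-\mathbf w_j^*)^\perp$. Choose a basis $\mathcal B_{ij}$ of the hyperplane inside this subset, and put $\mathbf d_{ij}=(\mathbf w_i^*-\mathbf w_j^*)/\|\mathbf w_i^*-\mathbf w_j^*\|^2$. The training set consists of the samples
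$$(N\mathbf b+\mathbf d_{ij},\,i),\qquad(N\mathbf b-\mathbf d_{ij},\,j)\qquad\text{for }i<j,\ \mathbf b\in\mathcal B_{ij}.$$
Each class has $(K-1)(D-1)$ samples. For large $N$, the matrix $\mathbf W^*$ has zero hinge loss, so the data are separable and $J(\mathbf W^*)=1-c$.

For arbitrary $\mathbf W$, write $\mathbf v=\mathbf w_i-\mathbf w_j$. The two samples attached to $\mathbf b\in\mathcal B_{ij}$ have total loss at least
$$\max\big\{2(1-\mathbf v^\top\mathbf d_{ij}),\ \ 1-\mathbf v^\top\mathbf d_{ij}+N|\mathbf v^\top\mathbf b|\big\}.\tag{7}$$
The first expression gives $\widehat L(\mathbf W)\ge1-C_0\|\mathbf W\|_F$, with $C_0$ independent of $N$. So every $\mathbf W$ with $J(\mathbf W)\le1-c$ lies in
$$\big\{\mathbf W:\ c/C_0\le\|\mathbf W\|_F\le\sqrt{2/\lambda},\ \ \Delta(\mathbf G)\le\delta\big\}.$$
This is a compact set of rank-$K$ matrices, independent of $N$. Hence global minimizers $\mathbf W_N$ exist, and a subsequence converges to some $\mathbf W$ of rank $K$.

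The second expression in Eq. (7) forces this limit to satisfy $(\mathbf w_i-\mathbf w_j)^\top\mathbf b=0$ for all $\mathbf b\in\mathcal B_{ij}$. Thus $\mathbf w_i-\mathbf w_j=c_{ij}(\mathbf w_i^*-\mathbf w_j^*)$ for some scalars $c_{ij}$. Summing around each triangle of indices and using linear independence shows that all $c_{ij}$ are equal. Their common value is nonzero because $\mathbf W$ has rank $K$, and its sign does not affect widths because $\mathbf x$ and $-\mathbf x$ have the same law. Therefore $p_1(\mathbf W_N)\to p_1(\mathbf W^*)=\omega(t)$ along the subsequence. □

### 3.2 Proof of Theorem 3

Since $\nabla\widehat{\mathcal R}=2\mathbf W/\operatorname{tr}\mathbf G-\frac2K\mathbf W\mathbf G^{-1}$, we have $\dot{\mathbf G}=-4\mathbf G/\operatorname{tr}\mathbf G+\frac4K\mathbf I$. The trace is therefore a constant $T_0$, and
$$\mathbf G(\tau)=e^{-4\tau/T_0}\big(\mathbf G(0)+s\mathbf I\big),\qquad s=\frac{T_0}K\big(e^{4\tau/T_0}-1\big).\tag{8}$$
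In particular, the flow exists for all $\tau\ge0$, and $s$ runs through $[0,\infty)$. Up to scale, the score vector is distributed as $\mathbf X+\sqrt s\,\mathbf Z$, where $\mathbf X\sim N(0,\mathbf G(0))$ and $\mathbf Z\sim N(0,\mathbf I)$ are independent. Below, $\zeta,\xi,\xi_g,Z_j$ denote independent standard normal variables.

**(i)** If class $k$ wins for both $\mathbf X$ and $\mathbf Z$, it wins for $\mathbf X+\sqrt s\,\mathbf Z$. These two events are independent and have probabilities $p_k(\mathbf W(0))$ and $1/K$.

**(ii)** We use near-duplicate classes, a device familiar from choice theory [Debreu, 1960], arranged in two levels as in [Derrida, 1985]. Fix an integer $r\ge2$ and $\nu\in(0,1)$. Put $\alpha=1/r$, $n=b^r$ and $\ell=\sqrt{2\log n}$, and let the integer $b$ tend to infinity.

Split classes $2,\dots,K$ into $b$ equal groups, with $g(j)$ the group of class $j$. Take the initial scores
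$$X_1=\sigma\zeta,\qquad X_j=\xi_{g(j)}+Z_j/K\quad(j\ge2).$$
Their covariance is positive definite for $\sigma>0$, and $p_2=\dots=p_K$ by symmetry.

We first choose $\sigma$. By a union bound, $\max_{j\ge2}X_j\le(\sqrt\alpha+1/K)\ell$ with probability $1-o(1)$. At $\sigma^2=(1+\nu)\alpha$ this gives $p_1\ge K^{-1/(1+\nu)+o(1)}>1/K$. As $\sigma\downarrow0$, we have $p_1\to\Pr(\max_{j\ge2}X_j\le0)\le2^{-b}<1/K$. By continuity, some $\sigma^2\le(1+\nu)\alpha$ makes all widths equal to $1/K$.

Now run the flow to $s=\alpha$. The first score has variance at most $(2+\nu)\alpha$. It is independent of the others, which are distributed as $\xi_{g(j)}+\sqrt{\alpha+K^{-2}}\,Z_j$.

For large $N$, the maximum of $N$ independent standard normals is below $(1-\nu)\sqrt{2\log N}$ with probability at most
$$\exp\big(-N\bar\Phi((1-\nu)\sqrt{2\log N})\big)\le\exp(-N^{\nu}).$$
Apply this first to the $b=n^\alpha$ variables $\xi_g$, and then to the $n^{1-\alpha}$ variables $Z_j$ in the group with the largest $\xi_g$. Outside an event of probability $o(K^{-2})$, some competitor of class 1 scores at least $(1-\nu)\sqrt\alpha\,(1+\sqrt{1-\alpha})\,\ell$. Hence
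$$p_1\le n^{-(1-\nu)^2(1+\sqrt{1-\alpha})^2/(2+\nu)}+o(K^{-2}).$$
The exponent tends to $-2$ as $\alpha,\nu\to0$, which proves (ii).

**(iii)** For $K=3$, we have $p_k=(\pi-\theta_k)/(2\pi)$, where $\theta_k$ is the angle at $\mathbf w_k$ of the triangle $\mathbf w_1\mathbf w_2\mathbf w_3$. Up to scale, the flow adds $2s$ to each squared side length, so the order of the sides is preserved. If the current squared lengths are $a\ge b\ge c$, the largest angle $\theta$ satisfies
$$\frac{d}{ds}\cos\theta=\frac1{\sqrt{bc}}\Big[1-\frac{b+c-a}{2}\Big(\frac1b+\frac1c\Big)\Big]\ge0,$$
because $b+c-a\le c$ and $1/b\le1/c$. So the smallest width is nondecreasing.

For $K\ge4$, take $h>0$ and the scores $(h\zeta,-\xi,\xi,\dots,\xi)+\sigma\mathbf Z$. With $M=\max_{j\ge3}Z_j$, class 1 has width
$$q(\sigma)=\mathbb E\,\bar\Phi\Big(\frac{\max(-\xi+\sigma Z_2,\ \xi+\sigma M)-\sigma Z_1}{h}\Big).$$
Let $\phi$ be the standard normal density. By dominated convergence,
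$$q'(0+)=-h^{-1}\,\mathbb E[\phi(\xi/h)1_{\xi>0}]\;\mathbb EM.$$
This is negative, since $M$ is the maximum of at least two independent standard normals.

As $\sigma\downarrow0$, the widths of classes $1$, $2$ and $j\ge3$ tend to $q(0)$, $\frac{1-q(0)}2$ and $\frac{1-q(0)}{2(K-2)}$. Fix $h$ small enough that $q(0)$ is the least of these. Choose $\sigma_2>0$ with $q(\sigma_2)<q(0)$, and then $\sigma_1\in(0,\sigma_2)$ at which all widths exceed $q(\sigma_2)$. By Eq. (8), the flow started at the covariance for $\sigma_1$ reaches a multiple of the covariance for $\sigma_2$. There the smallest width is strictly smaller than at the start. □

## 4 Examples and Consequences

In this section we evaluate the bounds and apply them to two other problems.

### 4.1 Three Classes

For $K=3$, we have $\omega(t)=\frac1\pi\arctan\sqrt{3t}$. With $\kappa=\sqrt3\,e^{\delta/2}$, the endpoints in Theorem 1 are
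$$\frac1\pi\arctan\big(\kappa\pm\sqrt{\kappa^2-3}\big).$$
This agrees with the classical formula for the Steiner angles of a triangle whose Brocard angle has cotangent $\kappa$ [Gallatly, 1913, §137].

### 4.2 Many Classes

For $t>1/K$, Eq. (4) gives the one-dimensional representation used by Steck [1962]:
$$\omega(t)=\mathbb E\,\bar\Phi(\sqrt a\,M_n),\qquad a=\frac n{Kt-1},\tag{9}$$
where $M_n$ is the maximum of $n$ independent standard normals. Pinasco *et al.* [2020] bound this quantity up to logarithmic factors. We need the following standard extreme-value calculation.

**Lemma 4.** *Uniformly for $t$ in compact subsets of $(0,\infty)$,*
$$\omega(t)=(1+o(1))\,\sqrt t\;\Gamma(1+1/t)\,(4\pi\log K)^{(1/t-1)/2}\,K^{-1/t}.$$

*Proof.* Put $F_a(v)=\bar\Phi(\sqrt a\,\bar\Phi^{-1}(v))$. By Mills' ratio,
$$F_a(v)\sim a^{-1/2}v^a\big(4\pi\log(1/v)\big)^{(a-1)/2}\qquad(v\downarrow0),$$
uniformly for $a$ in compact subsets of $(0,\infty)$. On such sets, $F_a(v)$ is thus at most a constant times $v^a(\log(e/v))^{(a-1)/2}$ for all $v\in(0,1)$.

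Since $\bar\Phi(M_n)$ is the minimum of $n$ uniform variables,
$$\omega(t)=\int_0^nF_a(z/n)\,(1-z/n)^{n-1}\,dz.$$
On $(0,n)$ we have $(1-z/n)^{n-1}\le e^{-z/2}$, and $\log(en/z)/\log(en)$ lies between $(1+|\log z|)^{-1}$ and $1+|\log z|$. Divide by $a^{-1/2}n^{-a}(4\pi\log n)^{(a-1)/2}$. Along any sequence with $a\to a_0\in(0,\infty)$, dominated convergence gives the limit $\Gamma(1+a_0)$. Finally, $a=1/t+O(1/K)$. □

Table 1 follows from Theorem 2.

- **First row.** Here $\delta=\log K$. Since $f(1/K)=\log K+n\log(n/K)<\delta$, we get $t_-<1/K$ and $\omega(t_-)<2^{-n}$. Also $t_+\sim\log K$, and $M_n/\sqrt{2\log n}\to1$ in probability. Eq. (9) then gives $\omega(t_+)\to\bar\Phi(\sqrt2)$.
- **Second row.** Here $\delta=c$, so $t_\pm\to x_\pm$, and Lemma 4 applies.
- **Third row.** Here $\delta=c^2/(2\log^2K)$, so $t_\pm=1\pm(c+o(1))/\log K$, and Lemma 4 applies.

The interval in Theorem 2 shrinks as $\beta$ grows. The third row therefore shows that widths $\Theta(1/K)$ are guaranteed for all training sets if and only if $\beta=\Omega(K\log^2K)$.

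### 4.3 Solid Angles of Simplices

Let $\mathbf w_1,\dots,\mathbf w_K$ be the vertices of an $n$-simplex, and let $\mathbf A$ be the compression of their Gram matrix to $H$. The number $n(\det\mathbf A)^{1/n}/\operatorname{tr}\mathbf A=e^{-\Delta(\mathbf A)/n}$ is the **mean ratio**, a standard measure of element quality in mesh generation [Liu and Joe, 1994].

**Corollary 1.** *Among $n$-simplices of a given mean ratio, the exterior solid angle at a vertex is smallest at the apex of the flat regular pyramid and largest at the apex of the tall one. The interior solid angle is smallest at the apex of the tall one. Each extremizer is unique up to similarity.*

*Proof.* Put $\delta=\Delta(\mathbf A)$. The normalized exterior angle at $\mathbf w_1$ is $\gamma_{\mathbf A}(C)$, which was treated in the proof of Theorem 1.

Pulling the tangent cone back through $\mathbf W|_H$ and reflecting it in the origin shows that the normalized interior angle is $\gamma_{\mathbf A^{-1}}(Q)$, where $Q$ is generated by the vectors $\mathbf e_1-\mathbf e_j$. This cone is admissible, with $\|\mathbf q_j\|^2=(n-1)/(n+1)$. Scale so that $\det\mathbf A=t_+$, and apply Lemma 2 with $\mathbf B=\mathbf A$ and $t=1/t_+$. □

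### 4.4 Orthant Probabilities

**Corollary 2.** *Let $\mathbf R$ be a positive definite $n\times n$ correlation matrix. Let $-\frac1{n-1}<\rho_-\le0\le\rho_+<1$ solve $\det\mathbf R_\rho=\det\mathbf R$. Then*
$$\mathcal O(\mathbf R_{\rho_-})\le\mathcal O(\mathbf R)\le\mathcal O(\mathbf R_{\rho_+}).$$

*Proof.* The upper bound is Lemma 3. For the lower bound, the orthant is admissible with $\mathbf u=\mathbf 1/\sqrt n$ and $\|\mathbf q_j\|^2=n-1$. The matrix $\mathbf R_{\rho_-}/(1-\rho_-)$ equals $\mathbf A_t$ for some $t\le1$, and $\mathbf M=\mathbf R/(1-\rho_-)$ has the same trace and determinant. Apply Lemma 1(ii), and then Lemma 2 with $\mathbf B=\mathbf M^{-1}$. □

## 5 Related Work

### 5.1 Angular Regularizers and Decision Regions

Yu *et al.* [2011] and Xie *et al.* [2015] use angle-based penalties to diversify ensembles and latent components. Li *et al.* [2017] introduced the regularizer studied here, the objective in Eq. (1), and the goal of widening regions. Their analysis concerns the minimal angle, which by the example in Section 2.1 can be close to $90^\circ$ while a region has width zero.

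Demeter *et al.* [2020] show that a class is never predicted when its coefficient vector is interior to the convex hull of the others. Grivas *et al.* [2022] detect such classes exactly by linear programming, and their Chebyshev radius gives a lower bound on a region's volume for a given matrix. Theorem 1 gives the optimal bounds over all matrices with a given regularizer value.

### 5.2 Solid Angles and Gaussian Comparison

The closest sharp result we know is the triangle case in Section 4.1. For tetrahedra, Liu and Joe [1994] prove power-law inequalities between the mean ratio and the smallest interior solid angle. Licht [2026] relates solid angles to shape measures in higher dimensions. Corollary 1 gives the best possible lower bound at every mean ratio and in every dimension.

Explicit angle formulas are available for structured families, such as orthocentric simplices [Kabluchko and Schange, 2025]. The estimates of Pinasco *et al.* [2020] assume equal correlations, and the comparison of winning probabilities by Evans *et al.* [2014] assumes independent scores. Slepian's inequality [Slepian, 1962] needs an entrywise ordering of two correlation matrices, which does not hold between a general matrix and our extremizers. Mulgund [2026] proves a sharp comparison for the value of a Gaussian maximum, whereas our results concern the index at which it occurs.

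## 6 Conclusion

We determined exactly how narrow and how wide a decision region can be under the angular regularizer of Li *et al.* [2017], both at a given regularizer value and after training. Regular pyramids are the unique extremizers. The regularizer does guarantee positive width, but a guarantee of order $1/K$ requires a parameter of order $K\log^2K$, and descent can first narrow a region by a factor of $K^{1-o(1)}$. These results measure width with respect to isotropic inputs. Turning them into statements about test accuracy requires assumptions on the class distributions.
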